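\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[authoryear]{natbib}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\Hamm}{\mathrm{Hamm}_{n}(\hat{\ell},\ell)}
\newcommand{\diag}{\mathrm{diag}}

\begin{document}
\title{\bf A short proof of the error bound for dual regularized spectral clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dual regularized spectral clustering (DRSC) detects communities from an adjacency matrix that has been normalized twice. Qing and Wang bounded its Hamming error rate under the degree-corrected stochastic block model. We give a short proof of their theorem. The idea is to absorb the observed normalizations into the degree parameters of the model. They then have to be controlled only up to a constant factor, and the sample Laplacian never has to be shown close to the population Laplacian. No eigenvector is computed or perturbed, and the only result used beyond elementary linear algebra is the matrix Bernstein inequality. The proof gives a finite-sample bound that is smaller than the original one by a factor of at least $5K$, where $K$ is the number of communities, and that also covers dis-associative networks.
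\end{abstract}

\noindent{\it Keywords:} Community detection; degree-corrected stochastic block model; regularized Laplacian; low-rank approximation

\section{Introduction}
Many social and biological networks split into groups of nodes with similar connection patterns, and community detection asks for these groups given only the edges. The stochastic block model of \citet{SBM} is the usual setting for this question. Its degree-corrected version (DCSBM), studied by \citet{DCSBM}, gives each node its own degree parameter. We work under DCSBM throughout.

Spectral methods cluster the rows of a matrix built from a few leading eigenvectors. \citet{CCT} and \citet{RSC} analyzed such methods for a regularized Laplacian. \citet{SCORE} removed the degree parameters by taking ratios of eigenvectors, and \citet{SCOREplus} added eigenvalue weights and an extra eigenvector. \citet{QW} introduced DRSC, which regularizes the Laplacian a second time. Their main result, Theorem 4.9, bounds its Hamming error rate. They reach it through seven lemmas and an intermediate theorem, which give explicit forms of two population Laplacians, formulas for the population eigenvectors, concentration of the dual regularized Laplacian, and perturbation bounds of Weyl and Davis--Kahan type.\footnote{Numbering and comparisons refer to the arXiv version of \citet{QW}. The text we consulted states this chain of results without printing the proofs.}

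Part of this route can be shortened by known means. Low-rank approximation can replace eigenvector perturbation, as in \citet{McSherry} and, for DCSBM, \citet{GMZZ}. \citet{ZA} observed that clustering eigenvalue-weighted eigenvectors is isometric to clustering the rows of such an approximation. We use their observation, together with the row-normalization inequality and the K-means counting argument found in \citet{LR}. Our use of matrix concentration follows \citet{Oliveira} and \citet{CR}. These tools, applied in the usual way, still require concentration of the Laplacian, in which an error is carried through two random normalizations.

In this paper we remove that step too. The dual regularized Laplacian equals $SAS$, where $A$ is the adjacency matrix and $S$ is a random diagonal matrix. We compare it with $S\Omega S$, where $\Omega$ is the matrix of edge probabilities and $S$ is \emph{the same random matrix}. Whatever $S$ is, $S\Omega S$ has exact DCSBM form, and the difference is the single term $S(A-\Omega)S$. Comparison vectors built from observed degrees have been used by \citet{SB} and, in analyses based on conductance, by \citet{PSZ} and \citet{Li}. \citet{PH} note that, after row normalization, the population directions do not depend on the power of the degrees used to normalize. We are not aware of an earlier proof of the DRSC bound along the present lines.

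Section \ref{sec2} fixes the model and Section \ref{sec3} recalls the algorithm. Section \ref{sec4} states three lemmas, our bound, and the theorem of Qing and Wang as its corollary. Section \ref{sec5} is a brief discussion. The proofs are in Appendix \ref{appA}.

\section{Problem setup}\label{sec2}
For a matrix $M$, we write $M'$ for its transpose, $M_{i}$ for its $i$-th row, $\|M\|$ and $\|M\|_{F}$ for its spectral and Frobenius norms, and $\sigma_{1}(M)\geq\sigma_{2}(M)\geq\cdots$ for its singular values. Put
\[
m(M)=\min_{i}\|M_{i}\|,\qquad \kappa(M)=\sigma_{1}(M)/\sigma_{K}(M).
\]
For a vector $x$ let $x^{*}=x/\|x\|$, with $0^{*}=0$, and let $M^{*}$ have rows $M_{i}^{*}$. The standard basis vectors are $e_{i}$, and $\preceq$ is the positive semidefinite order. Eigenvalues are ordered by decreasing magnitude. We use two textbook facts: $\sigma_{k}(BMC)\leq\|B\|\sigma_{k}(M)\|C\|$, and $\sigma_{k}(M)\leq\|M-N\|$ whenever $\mathrm{rank}(N)<k$.

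There are $n$ nodes and $K$ nonempty communities, where $2\leq K<n$ (for $K=1$ no node can be misclassified). Node $i$ has label $\ell(i)$, the $n\times K$ membership matrix is $Z$, and the smallest community has $n_{\min}$ nodes. Let $\Theta$ be diagonal with diagonal entries in $(0,1]$, and let $P\in[0,1]^{K\times K}$ be symmetric and nonsingular. Under $DCSBM(n,P,\Theta,Z)$, the matrix $A$ is symmetric with zero diagonal, and the $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\Omega_{ij}$, where
\[
\Omega=\Theta ZPZ'\Theta .
\]
All parameters, and the failure probability $\epsilon\in(0,1)$, may depend on $n$.

\section{Methodology and algorithm}\label{sec3}
Fix regularizers $\tau_{1},\tau_{2}\geq0$ and let $\mathbf{1}$ be the all-ones vector. The two Laplacians are
\begin{align*}
L_{\tau_{1}}&=D_{\tau_{1}}^{-1/2}AD_{\tau_{1}}^{-1/2}, & D_{\tau_{1}}&=\diag(A\mathbf{1})+\tau_{1}I,\\
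L_{\tau_{2}}&=D_{\tau_{2}}^{-1/2}L_{\tau_{1}}D_{\tau_{2}}^{-1/2}, & D_{\tau_{2}}&=\diag(L_{\tau_{1}}\mathbf{1})+\tau_{2}I.
\end{align*}
Thus $L_{\tau_{2}}=SAS$ with $S=(D_{\tau_{1}}D_{\tau_{2}})^{-1/2}$. In Algorithm \ref{alg}, K-means returns a global minimizer of the within-cluster sum of squares, as is customary in the theory.

\begin{algorithm}[ht]
\caption{\textbf{DRSC} \citep{QW}}\label{alg}
\begin{algorithmic}[1]
\Require $A,K,\tau_{1},\tau_{2}$.
\Ensure labels $\hat{\ell}$.
\State Set $L=L_{\tau_{2}}$.
\State Form $\hat{X}=[\hat{\lambda}_{1}\hat{\eta}_{1},\ldots,\hat{\lambda}_{K+1}\hat{\eta}_{K+1}]$ from the $K+1$ leading eigenvalues and orthonormal eigenvectors of $L$.
\State Split the rows of $\hat{X}^{*}$ into $K$ clusters by K-means.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec4}
Replacing $A$ by $\Omega$ in Section \ref{sec3} defines $\mathscr{D}_{\tau_{1}},\mathscr{D}_{\tau_{2}},\mathscr{S},\mathscr{L}_{\tau_{1}}$ and $\mathscr{L}_{\tau_{2}}=\mathscr{S}\Omega\mathscr{S}$, as well as the population version $X$ of $\hat{X}$. The matrix $\mathscr{L}_{\tau_{2}}$ has rank $K$, and its nonzero eigenvalues are denoted by $\lambda_{1},\ldots,\lambda_{K}$.

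\subsection{Analysis of $\mathscr{L}_{\tau_{2}}$ and $A-\Omega$}
Let $\delta_{i}=\sum_{j}\Omega_{ij}>0$, with extreme values $\delta_{\min}$ and $\delta_{\max}$. Put $w_{i}=(\delta_{i}+\tau_{1})^{-1/2}$, $W=\diag(w_{i})$ and
\[
\alpha=\sqrt{\frac{3\log(4n/\epsilon)}{\delta_{\min}+\tau_{1}}},\qquad
\mu=\tau_{2}+\frac{\delta_{\min}}{\tau_{1}+\delta_{\max}},\qquad
m=m(\mathscr{L}_{\tau_{2}}),\qquad \kappa=\kappa(\mathscr{L}_{\tau_{2}}).
\]
We need only three inequalities about the population matrices:
\begin{equation}\label{pop}
\mathscr{D}_{\tau_{2}}(i,i)\geq\mu,\qquad |\lambda_{1}|\leq\min\{1,1/\mu\},\qquad n_{\min}m^{2}\leq\lambda_{1}^{2}.
\end{equation}
The first holds because $w_{i}w_{j}\geq1/(\tau_{1}+\delta_{\max})$. For the second, each of $\mathscr{L}_{\tau_{1}}$ and $\mathscr{L}_{\tau_{2}}$ is symmetric and similar to a nonnegative matrix with row sums at most $1$, so each has norm at most $1$; moreover $\|\mathscr{L}_{\tau_{2}}\|\leq\|\mathscr{L}_{\tau_{1}}\|/\mu$. The third follows from $Kn_{\min}m^{2}\leq nm^{2}\leq\|\mathscr{L}_{\tau_{2}}\|_{F}^{2}\leq K\lambda_{1}^{2}$.

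The next lemma is the only probabilistic step. Its three quantities are linear in $A-\Omega$, and one variance computation covers them all.

\begin{lem}\label{conc}
Under $DCSBM(n,P,\Theta,Z)$, let $E=A-\Omega$ and suppose $\alpha\leq1/40$. With probability at least $1-\epsilon$,
\[
\|WEW\|\leq\alpha,\qquad
\max_{i}\Big|\sum_{j}w_{i}^{2}E_{ij}\Big|\leq\alpha,\qquad
\max_{i}\Big|\sum_{j}w_{i}w_{j}E_{ij}\Big|\leq\alpha .
\]
\end{lem}

\subsection{Main Results for DRSC}
\subsubsection{Population analysis of DRSC}
We carry out the population analysis for every diagonal scaling of $\Omega$ at once. This allows us to choose the scaling after seeing $A$.

\begin{lem}\label{sep}
Let $H=G\Omega G$, where $G$ is any diagonal matrix with positive diagonal. Then $H$ has rank $K$. If $\ell(i)=\ell(j)$ then $H_{i}^{*}=H_{j}^{*}$, and otherwise $\|H_{i}^{*}-H_{j}^{*}\|\geq\sqrt{2}/\kappa(H)$.
\end{lem}

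\subsubsection{Bound of Hamming error rate of DRSC}
The Hamming error rate is the proportion of misclassified nodes,
\[
\Hamm=\frac{1}{n}\min_{\pi}\#\{i:\hat{\ell}(i)\neq\pi(\ell(i))\},
\]
where $\pi$ runs over the permutations of $\{1,\ldots,K\}$.\footnote{\citet{QW} write the definition with an expected count, but their bound is random and is asserted with probability $1-\epsilon$, so we use the realized count. Appendix \ref{appB} covers the expected count, and also their data-dependent default regularizers.} The following lemma is deterministic.

\begin{lem}\label{det}
Let $H$ be as in Lemma \ref{sep}, and let $\hat{\ell}$ come from Steps 2 and 3 of Algorithm \ref{alg} applied to any symmetric $n\times n$ matrix $L$. If
\[
b=\frac{320K\,\kappa(H)^{2}\|L-H\|^{2}}{m(H)^{2}}<n_{\min},
\]
then $\Hamm\leq b/n$.
\end{lem}

The choice $L=SAS$, $H=S\Omega S$ gives our main bound.

\begin{thm}\label{main}
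Under $DCSBM(n,P,\Theta,Z)$, suppose that
\[
\beta_{n}=\frac{800K\kappa^{2}\alpha^{2}}{\mu^{2}m^{2}}<n_{\min}.
\]
Then with probability at least $1-\epsilon$, DRSC satisfies $\Hamm\leq\beta_{n}/n$.
\end{thm}

To state the theorem of Qing and Wang we need their notation. Let $\Delta_{\min}$ and $\Delta_{\max}$ be the extreme observed degrees, let $m_{a}=\min\{m(\hat{X}),m(X)\}$, and put
\begin{gather*}
\nu=\tau_{2}+\frac{\delta_{\max}}{\tau_{1}+\delta_{\min}},\qquad
\hat{\mu}=\tau_{2}+\frac{\Delta_{\min}}{\tau_{1}+\Delta_{\max}},\qquad
\hat{\nu}=\tau_{2}+\frac{\Delta_{\max}}{\tau_{1}+\Delta_{\min}},\\
\varpi_{a}=\max\big\{\sqrt{\hat{\nu}/\mu}-1,\ 1-\sqrt{\hat{\mu}/\nu}\big\},\\
err_{n}=\frac{4\alpha}{\mu}+\Big(\frac{1}{\sqrt{\hat{\mu}}}+\frac{1}{\sqrt{\mu}}\Big)\frac{\Delta_{\max}}{(\tau_{1}+\Delta_{\max})\sqrt{\hat{\mu}}}\,\varpi_{a},\\
B_{n}=\frac{4}{m_{a}^{2}}\Big(\sqrt{K\,err_{n}^{2}+\hat{\lambda}_{K+1}^{2}}+\frac{8K\,err_{n}}{|\lambda_{K}|}\Big)^{2}.
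\end{gather*}
We set $B_{n}=\infty$ if a denominator vanishes.

\begin{cor}[Theorem 4.9 of \citealp{QW}]\label{QWthm}
Under $DCSBM(n,P,\Theta,Z)$ we always have $\beta_{n}\leq B_{n}/(5K)$. Hence, if $B_{n}/n_{\min}\rightarrow0$ (convergence in probability suffices), then for all large $n$, with probability at least $1-\epsilon$,
\[
\Hamm\leq\frac{4}{nm_{a}^{2}}\Big(\sqrt{K\,err_{n}^{2}+\hat{\lambda}_{K+1}^{2}}+\frac{8K\,err_{n}}{|\lambda_{K}|}\Big)^{2}.
\]
\end{cor}

The original statement also assumes (a) $\tau_{1}+\delta_{\min}>3\log(4n/\epsilon)$ and (b) $err_{n}\leq\lambda_{K}/2$. Under (b) we have $|\lambda_{K}|=\lambda_{K}$, so the corollary contains that statement with the same constants. We need neither assumption separately, and the eigenvalues may be negative or repeated.

The absence of $\varpi_{a}$ from Theorem \ref{main} matters when the degrees are unequal. Fix $K$ and $P$, and let $n_{\min}\asymp n$, $\Theta_{ii}\asymp\sqrt{\rho}$, $\tau_{1}=O(n\rho)$, $\tau_{2}=O(1)$ and $n\rho/\log(4n/\epsilon)\rightarrow\infty$. The diagonal entries of $\mathscr{S}\Theta$ are then of order $n^{-1/2}$, and $\mu$, $|\lambda_{1}|$, $|\lambda_{K}|$ and $\sqrt{n}\,m$ are of order one. So $\beta_{n}/n=O(\log(4n/\epsilon)/(n\rho))$, and DRSC is consistent. If $\delta_{\max}/\delta_{\min}$ stays away from $1$, then on the event of Lemma \ref{conc} both $\varpi_{a}$ and $B_{n}/n$ stay away from $0$, so the original bound does not give this conclusion.

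\section{Discussion}\label{sec5}
The proof uses the dual regularization only through one property: $S$ is diagonal and within a constant factor of $\mathscr{S}$. The extra eigenvector enters only through a rank count, in which $K+K_{0}$ eigenvectors would replace $2K+1$ by $2K+K_{0}$. For the same reasons, the bound does not explain why the second regularization or the extra eigenvector can help in practice. We have not optimized the constants, and we do not treat the companion methods DRSCORE and DRSLIM of \citet{QW}.

\begin{thebibliography}{99}

\bibitem[Chaudhuri et~al.(2012)]{CCT}
Chaudhuri, K., F.~Chung, and A.~Tsiatas (2012). Spectral clustering of graphs with general degrees in the extended planted partition model. In {\em Proceedings of the 25th Conference on Learning Theory}.

\bibitem[Chung and Radcliffe(2011)]{CR}
Chung, F. and M.~Radcliffe (2011). On the spectra of general random graphs. {\em Electronic Journal of Combinatorics 18}(1), P215.

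\bibitem[Gao et~al.(2018)]{GMZZ}
Gao, C., Z.~Ma, A.~Y. Zhang, and H.~H. Zhou (2018). Community detection in degree-corrected block models. {\em Annals of Statistics 46}(5), 2153--2185.

\bibitem[Holland et~al.(1983)]{SBM}
Holland, P.~W., K.~B. Laskey, and S.~Leinhardt (1983). Stochastic blockmodels: First steps. {\em Social Networks 5}(2), 109--137.

\bibitem[Jin(2015)]{SCORE}
Jin, J. (2015). Fast community detection by SCORE. {\em Annals of Statistics 43}(1), 57--89.

\bibitem[Jin et~al.(2018)]{SCOREplus}
Jin, J., Z.~T. Ke, and S.~Luo (2018). SCORE+ for network community detection. arXiv:1811.05927.

\bibitem[Karrer and Newman(2011)]{DCSBM}
Karrer, B. and M.~E.~J. Newman (2011). Stochastic blockmodels and community structure in networks. {\em Physical Review E 83}(1), 016107.

\bibitem[Lei and Rinaldo(2015)]{LR}
Lei, J. and A.~Rinaldo (2015). Consistency of spectral clustering in stochastic block models. {\em Annals of Statistics 43}(1), 215--237.

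\bibitem[Li et~al.(2026)]{Li}
Li, W., X.~Li, M.~Qin, C.~Zhang, W.~Zhang, Y.~Zhong, and J.~Hou (2026). Revisiting degree-corrected spectral clustering: a condition-free spectral analysis and extension. arXiv:2607.21435.

\bibitem[McSherry(2001)]{McSherry}
McSherry, F. (2001). Spectral partitioning of random graphs. In {\em Proceedings of the 42nd IEEE Symposium on Foundations of Computer Science}, 529--537.

\bibitem[Oliveira(2009)]{Oliveira}
Oliveira, R.~I. (2009). Concentration of the adjacency matrix and of the Laplacian in random graphs with independent edges. arXiv:0911.0600.

\bibitem[Park and Hao(2026)]{PH}
Park, J. and N.~Hao (2026). Spectral embeddings of degree-$\alpha$ Laplacians in random dot product graphs. arXiv:2608.10845.

\bibitem[Peng et~al.(2015)]{PSZ}
Peng, R., H.~Sun, and L.~Zanetti (2015). Partitioning well-clustered graphs: Spectral clustering works! In {\em Proceedings of the 28th Conference on Learning Theory}.

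\bibitem[Qin and Rohe(2013)]{RSC}
Qin, T. and K.~Rohe (2013). Regularized spectral clustering under the degree-corrected stochastic blockmodel. In {\em Advances in Neural Information Processing Systems 26}, 3120--3128.

\bibitem[Qing and Wang(2020)]{QW}
Qing, H. and J.~Wang (2020). Dual regularized Laplacian spectral clustering methods on community detection. arXiv:2011.04392.

\bibitem[Sarkar and Bickel(2015)]{SB}
Sarkar, P. and P.~J. Bickel (2015). Role of normalization in spectral clustering for stochastic blockmodels. {\em Annals of Statistics 43}(3), 962--990.

\bibitem[Tropp(2012)]{Tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices. {\em Foundations of Computational Mathematics 12}, 389--434.

\bibitem[Zhou and Amini(2019)]{ZA}
Zhou, Z. and A.~A. Amini (2019). Analysis of spectral clustering algorithms for community detection: the general bipartite setting. {\em Journal of Machine Learning Research 20}. arXiv:1803.04547.

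\end{thebibliography}

\appendix
\section{Proofs}\label{appA}
We use the matrix Bernstein inequality \citep[Theorem 1.4, applied with both signs]{Tropp}. If $Y_{s}$ are finitely many independent symmetric $n\times n$ random matrices with $\mathbb{E}Y_{s}=0$, $\|Y_{s}\|\leq R$ and $\|\sum_{s}\mathbb{E}Y_{s}^{2}\|\leq v$, then for $t>0$,
\[
\Pr\Big(\Big\|\sum_{s}Y_{s}\Big\|\geq t\Big)\leq2n\exp\Big(-\frac{t^{2}}{2v+2Rt/3}\Big).
\]

\subsection{Proof of Lemma \ref{conc}}
Put $d=\delta_{\min}+\tau_{1}$, so that $w_{i}^{2}\leq1/d$. Consider $Y=\sum_{i<j}E_{ij}M^{ij}$ for the three choices
\[
M^{ij}=w_{i}w_{j}(e_{i}e_{j}'+e_{j}e_{i}'),\qquad
w_{i}^{2}e_{i}e_{i}'+w_{j}^{2}e_{j}e_{j}',\qquad
w_{i}w_{j}(e_{i}e_{i}'+e_{j}e_{j}').
\]
Since $E_{ii}=-\Omega_{ii}$, the three quantities in the lemma are the three values of $\|Y-\diag(w_{i}^{2}\Omega_{ii})\|$. As $\log(4n/\epsilon)>2$, the diagonal term has norm at most $1/d\leq\alpha^{2}/6\leq0.01\alpha$. For each choice,
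\[
(M^{ij})^{2}\preceq\frac{w_{i}^{2}e_{i}e_{i}'+w_{j}^{2}e_{j}e_{j}'}{d},
\qquad\text{so}\qquad
\sum_{i<j}\mathbb{E}(E_{ij}M^{ij})^{2}\preceq\frac{\diag(w_{i}^{2}\delta_{i})}{d}\preceq\frac{I}{d},
\]
because $\mathbb{E}E_{ij}^{2}\leq\Omega_{ij}$. Bernstein's inequality with $R=v=1/d$ gives
\[
\Pr(\|Y\|\geq0.99\alpha)\leq2n\exp\Big(-\frac{0.98\,d\alpha^{2}}{2.02}\Big)\leq2n\Big(\frac{\epsilon}{4n}\Big)^{4/3}\leq\frac{\epsilon}{4}.
\]
A union bound over the three choices finishes the proof. \qed

\subsection{Proof of Lemma \ref{sep}}
Let $u_{1},\ldots,u_{K}$ be the columns of $G\Theta Z$ scaled to unit length. They have disjoint supports, so they are orthonormal, and $H=UQU'$ with $U=[u_{1},\ldots,u_{K}]$ and $Q$ nonsingular. Hence $H$ has rank $K$, and $\|Hx\|\geq\sigma_{K}(H)\|x\|$ on the span of the $u_{k}$.

If $\ell(i)=k$, then $He_{i}=u_{k}(i)Hu_{k}$ with $u_{k}(i)>0$. So $H_{i}^{*}$ is the transpose of $c_{k}=Hu_{k}/\|Hu_{k}\|$. For $k\neq l$,
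\[
\|c_{k}-c_{l}\|\geq\sigma_{K}(H)\Big\|\frac{u_{k}}{\|Hu_{k}\|}-\frac{u_{l}}{\|Hu_{l}\|}\Big\|\geq\frac{\sqrt{2}\,\sigma_{K}(H)}{\sigma_{1}(H)},
\]
as claimed. \qed

\subsection{Proof of Lemma \ref{det}}
Let $\hat{V}=[\hat{\eta}_{1},\ldots,\hat{\eta}_{K+1}]$ and $\hat{L}=\hat{X}\hat{V}'$. Since $H$ has rank $K$, we have $\|L-\hat{L}\|\leq\sigma_{K+1}(L)\leq\|L-H\|$. Thus $\hat{L}-H$ has norm at most $2\|L-H\|$ and rank at most $2K+1\leq5K/2$, which gives $\|\hat{L}-H\|_{F}^{2}\leq10K\|L-H\|^{2}$. For $y\neq0$, the triangle inequality through the point $x/\|y\|$ shows that $\|x^{*}-y^{*}\|\leq2\|x-y\|/\|y\|$. Applying this row by row,
\[
\|\hat{L}^{*}-H^{*}\|_{F}^{2}\leq40K\|L-H\|^{2}/m(H)^{2}.
\]

The map $x\mapsto x\hat{V}'$ is a linear isometry that takes the rows of $\hat{X}^{*}$ to those of $\hat{L}^{*}$. So $\hat{\ell}$ is also a K-means solution for $\hat{L}^{*}$. Let $C$ be the matrix whose $i$-th row is the centroid assigned to $\hat{L}_{i}^{*}$. As $H^{*}$ has $K$ distinct rows, optimality gives $\|C-\hat{L}^{*}\|_{F}\leq\|H^{*}-\hat{L}^{*}\|_{F}$, and therefore
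\[
\|C-H^{*}\|_{F}^{2}\leq4\|\hat{L}^{*}-H^{*}\|_{F}^{2}\leq\frac{b}{2\kappa(H)^{2}}.
\]

Call node $i$ good if $\|C_{i}-H_{i}^{*}\|^{2}<1/(2\kappa(H)^{2})$. At most $b<n_{\min}$ nodes are not good, so every community contains a good node. By Lemma \ref{sep}, good nodes of different communities cannot share a centroid. There are only $K$ clusters, so the good nodes of each community lie in exactly one cluster, and these clusters are distinct. One permutation therefore labels all good nodes correctly. \qed

\subsection{Proof of Theorem \ref{main}}
By \eqref{pop} and $K\geq2$,
\begin{equation}\label{small}
\frac{\beta_{n}}{n_{\min}}\geq\frac{800K\alpha^{2}}{\mu^{2}\lambda_{K}^{2}}\geq1600\max\{\alpha,\alpha/\mu\}^{2}.
\end{equation}
So $\alpha$ and $\alpha/\mu$ are both less than $h=1/40$, and we may work on the event of Lemma \ref{conc}. Its last two inequalities, with $\mathscr{D}_{\tau_{2}}(i,i)\geq\mu$, show that
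\[
\frac{D_{\tau_{1}}(i,i)}{\mathscr{D}_{\tau_{1}}(i,i)}\quad\text{and}\quad
\frac{\tau_{2}+\sum_{j}w_{i}w_{j}A_{ij}}{\mathscr{D}_{\tau_{2}}(i,i)}\quad\text{lie in }[1-h,1+h]
\]
for every $i$. By the first of these, $L_{\tau_{1}}(i,j)$ is $w_{i}w_{j}A_{ij}$ times a factor in $[\frac{1}{1+h},\frac{1}{1-h}]$. By the second, $D_{\tau_{2}}(i,i)/\mathscr{D}_{\tau_{2}}(i,i)$ then lies in $[\frac{1-h}{1+h},\frac{1+h}{1-h}]$. So $S$ is well defined, and the diagonal matrix $T=S\mathscr{S}^{-1}$ satisfies
\begin{equation}\label{T}
\frac{1}{1.1}<\frac{1-h}{(1+h)^{2}}\leq T_{ii}^{2}\leq\frac{1+h}{(1-h)^{2}}<1.1 .
\end{equation}

Now take $H=S\Omega S$. Then
\[
H=T\mathscr{L}_{\tau_{2}}T,\qquad L_{\tau_{2}}-H=T\mathscr{D}_{\tau_{2}}^{-1/2}(WEW)\mathscr{D}_{\tau_{2}}^{-1/2}T,
\]
and \eqref{T} gives
\[
m(H)\geq m/1.1,\qquad \kappa(H)\leq1.1^{2}\kappa,\qquad \|L_{\tau_{2}}-H\|\leq1.1\,\alpha/\mu .
\]
Since $320\cdot1.1^{8}<800$, Lemma \ref{det} applies with $b\leq\beta_{n}$. \qed

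\subsection{Proof of Corollary \ref{QWthm}}
Since $\hat{\nu}/\mu\geq\hat{\mu}/\nu$, we have $\varpi_{a}\geq0$ and $err_{n}\geq4\alpha/\mu$. Since $XX'=\mathscr{L}_{\tau_{2}}^{2}$, we have $m_{a}\leq m(X)=m$. Finally $\kappa\leq1/|\lambda_{K}|$ by \eqref{pop}. Hence
\[
B_{n}\geq\frac{256K^{2}err_{n}^{2}}{m_{a}^{2}\lambda_{K}^{2}}\geq\frac{4096K^{2}\kappa^{2}\alpha^{2}}{\mu^{2}m^{2}}\geq5K\beta_{n}.
\]
As $\beta_{n}$ is not random, $B_{n}/n_{\min}\rightarrow0$ forces $\beta_{n}<n_{\min}$ for all large $n$, and Theorem \ref{main} applies. \qed

\section{Expected error and default regularizers}\label{appB}
The proof above is complete. This appendix shows that it also covers two other readings of the original statement. In both we assume that $B_{n}/n_{\min}\rightarrow0$ in probability.

\paragraph{Expected error.}
From $\mathscr{L}_{\tau_{2}}(i,j)\leq w_{i}w_{j}\Omega_{ij}/\mu$ we get $\mu^{2}m^{2}\leq1/(\delta_{\min}+\tau_{1})$, so $\beta_{n}\geq1$. Replacing $\epsilon$ by $1/n$ at most doubles $\beta_{n}$. For large $n$, Theorem \ref{main} therefore gives
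\[
\mathbb{E}\,\Hamm\leq(2\beta_{n}+1)/n\leq3\beta_{n}/n\leq B_{n}/n .
\]

\paragraph{Default regularizers.}
The event of Lemma \ref{conc} does not involve $\tau_{2}$, and the rest of the proof is deterministic. So $\tau_{2}$ may depend on $A$ in any way. The default first regularizer is $\hat{\tau}_{1}=\sum_{i,j}A_{ij}/n$. Suppose that DRSC and $B_{n}$ are computed with $\hat{\tau}_{1}$, and put $\tau_{1}=\sum_{i,j}\Omega_{ij}/n$.

The inequalities \eqref{small} and $B_{n}\geq5K\beta_{n}$ hold for all values of the regularizers, so $(\delta_{\min}+\hat{\tau}_{1})/\log(4n/\epsilon)\rightarrow\infty$ in probability. As $\mathbb{E}\hat{\tau}_{1}\leq\tau_{1}$, the value of $\alpha$ at $\tau_{1}$ tends to zero. On the event of Lemma \ref{conc} for $\tau_{1}$, averaging $|\sum_{j}E_{ij}|\leq\alpha(\delta_{i}+\tau_{1})$ over $i$ gives $|\hat{\tau}_{1}-\tau_{1}|\leq2\alpha\tau_{1}$.

Exchanging $\tau_{1}$ and $\hat{\tau}_{1}$ thus multiplies $\alpha$, $\mu$ and the diagonal entries of $S$ and $\mathscr{S}$ by factors $1+o(1)$, uniformly in $i$ and $\tau_{2}$. The same follows for $m$, $\kappa$ and $\beta_{n}$. Compute $S$ with $\hat{\tau}_{1}$, and $\mathscr{S}$ and $\beta_{n}$ with $\tau_{1}$. For large $n$, the strict outer bounds in \eqref{T} persist, and $\beta_{n}\leq B_{n}$. The last paragraph of the proof of Theorem \ref{main} then shows that, on this event of probability at least $1-\epsilon$, we have $\Hamm\leq B_{n}/n$ as soon as $B_{n}<n_{\min}$.

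\end{document}
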